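# Canonical Byte-Pair Encodings, One Merge at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A byte-pair encoding (BPE) tokenizer can emit only some of the strings over its vocabulary, and these are called *canonical*. Vieira et al. (2025) prove that, for any merge list, a token string is canonical exactly when each of its bigrams is. The existing proofs compare the run of the tokenizer on a text with its runs on substrings of that text. We show that this comparison is unnecessary. If the tokenizer may start from a partly merged string, then the equivalence can serve as its own induction hypothesis, and only the first merge has to be examined. The result is a single induction, with three short cases, that proves both directions at once.

## 1 Introduction

A tokenized language model reads text through an encoder $\tau\colon \Sigma^* \to \Delta^*$, most often given by byte-pair encoding (BPE; Gage, 1994; Sennrich et al., 2016). Its training data therefore lie in the set $\mathcal{D} = \tau(\Sigma^*)$ of *canonical* token strings. Vieira et al. (2025) improve such models by confining their support to $\mathcal{D}$. This is cheap because of their Theorem 1, which reduces membership in $\mathcal{D}$ to a test on adjacent pairs of tokens. That theorem is the subject of this paper.

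**Avoiding the comparison of runs.** The proof of Vieira et al. synchronizes six runs of the tokenizer using five counters, deduces a gluing lemma, and ends with a second induction. Shorter arguments are known (van Antwerpen & Neubeck, 2024; Hayase et al., 2025; Nidhögg, 2026). They too rest on projecting a run onto a substring, which is itself a claim that needs an induction (see §4). Our proof differs in three ways:

- It has no projection, synchronization, or gluing lemma, and it never refers to a sequence of merges.
- It treats the two directions of the equivalence together.
- It proves a stronger statement, in which the tokenizer starts from any segmentation of each token's text.

## 2 Preliminaries

We use the tokenizer and, for the most part, the notation of Vieira et al. (2025).

### 2.1 Byte-Pair Encoding

Fix a finite alphabet $\Sigma$ and a **merge list** $\mathcal{M}$, i.e., an arbitrary finite list of pairs $\langle s, s' \rangle$ of nonempty strings over $\Sigma$. The **token alphabet** $\Delta$ contains one token $[s]$ for each string $s$ that is a single character or the concatenation of a pair in $\mathcal{M}$. The **decoder** is $\kappa([s_1] \cdots [s_N]) = s_1 \cdots s_N$. The **base encoding** $\beta(\sigma_1 \cdots \sigma_L) = [\sigma_1] \cdots [\sigma_L]$ makes each character a token.

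Two adjacent tokens $[s][s']$ of a token string $\boldsymbol{x}$ are **mergeable** if $\langle s, s' \rangle$ appears in $\mathcal{M}$. The **first merge** of $\boldsymbol{x}$ is the mergeable occurrence whose pair appears earliest in $\mathcal{M}$, with ties going to the leftmost. *Performing* it replaces $[s][s']$ by $[ss']$, which shortens $\boldsymbol{x}$ by one token. Define

$$
\rho(\boldsymbol{x}) =
\begin{cases}
\boldsymbol{x} & \text{if } \boldsymbol{x} \text{ has no mergeable pair,}\\
\rho(\boldsymbol{x}') & \text{if performing the first merge of } \boldsymbol{x} \text{ gives } \boldsymbol{x}'.
\end{cases}
\tag{1}
$$

The **encoder** is $\tau(\boldsymbol{\sigma}) = \rho(\beta(\boldsymbol{\sigma}))$.

The **boundaries** of $[s_1] \cdots [s_N]$ are the character offsets $|s_1 \cdots s_n|$ for $1 \le n < N$. Two facts can be read off the definitions.

- **(A)** The first merge of $\boldsymbol{x}$ is also the first merge of any contiguous part of $\boldsymbol{x}$ that contains it, since passing to that part only removes competitors.
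- **(B)** A merge preserves the decoded text, erases one boundary, and creates none. Hence the boundary erased by the first merge of $\boldsymbol{x}$ is absent from $\rho(\boldsymbol{x})$.

### 2.2 Canonicality

A token string is **canonical** if it lies in $\mathcal{D} = \tau(\Sigma^*)$. Merges preserve the text, so $\kappa(\tau(\boldsymbol{\sigma})) = \boldsymbol{\sigma}$. The only text that could encode to $\boldsymbol{\delta}$ is thus $\kappa(\boldsymbol{\delta})$, which gives

$$
\boldsymbol{\delta} \in \mathcal{D} \iff \rho(\beta(\kappa(\boldsymbol{\delta}))) = \boldsymbol{\delta}.
\tag{2}
$$

The set of **bigram-canonical strings** is

$$
B = \{\, \delta_1 \cdots \delta_N \in \Delta^* \mid \delta_n \delta_{n+1} \in \mathcal{D} \text{ for all } 1 \le n < N \,\}.
$$

Every single token lies in $B$ vacuously. For that reason alone, we adopt the standing assumption of Vieira et al. (2025).

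**Assumption 1.** *Every token string of length one is canonical.*

## 3 Canonicality by Induction

**Why generalize?** After one merge, a string is no longer a base encoding, so a statement about $\tau$ cannot be applied to it. We therefore state the bigram test for $\rho$, and allow each token to be partly assembled at the start.

**Lemma 1 (Bigram test from any starting point).** *Let $N \ge 2$, let $\delta_1, \ldots, \delta_N$ be tokens, and let $\boldsymbol{x}_1, \ldots, \boldsymbol{x}_N$ be token strings with $\kappa(\boldsymbol{x}_n) = \kappa(\delta_n)$ for all $n$. Then the following global and local conditions are equivalent:*

$$
\rho(\boldsymbol{x}_1 \cdots \boldsymbol{x}_N) = \delta_1 \cdots \delta_N,
\tag{G}
$$

$$
\rho(\boldsymbol{x}_n \boldsymbol{x}_{n+1}) = \delta_n \delta_{n+1} \quad \text{for all } 1 \le n < N.
\tag{L}
$$

*Proof.* Call each $\boldsymbol{x}_n$ a *block* and each $\boldsymbol{x}_n \boldsymbol{x}_{n+1}$ a *window*. We use induction on the number of tokens in $\boldsymbol{x} = \boldsymbol{x}_1 \cdots \boldsymbol{x}_N$. Blocks are nonempty, so there are three cases.

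1. **$\boldsymbol{x}$ has no mergeable pair.** Then $\rho$ fixes $\boldsymbol{x}$ and every window. By counting tokens, (G) and (L) each say that $\boldsymbol{x}_n = \delta_n$ for all $n$.

2. **The first merge straddles $\boldsymbol{x}_k$ and $\boldsymbol{x}_{k+1}$.** By (A), it is also the first merge of the window $\boldsymbol{x}_k \boldsymbol{x}_{k+1}$. In both strings, it erases the boundary at which $\delta_k$ must meet $\delta_{k+1}$. By (B), both (G) and (L) are false.

3. **The first merge lies inside $\boldsymbol{x}_k$.** Perform it, obtaining a shorter $k$-th block with the same text. By (A), this performs the first merge of each window containing that block, and the other windows are untouched. By Eq. (1), no left-hand side in (G) or (L) changes its value. Since $\boldsymbol{x}$ is now shorter, the induction hypothesis gives the equivalence. ∎

**Example 1.** Take $\mathcal{M} = [\langle \mathtt{ab}, \mathtt{a} \rangle, \langle \mathtt{a}, \mathtt{b} \rangle]$, a list from Berglund & van der Merwe (2023) whose second rule enables its first. The table follows the induction for two candidate encodings of $\mathtt{ababab}$, with slashes between blocks.

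| Candidate `[aba][b][ab]` | Case | Candidate `[ab][ab][ab]` | Case |
|---|---|---|---|
| `[a][b][a] / [b] / [a][b]` | 3 | `[a][b] / [a][b] / [a][b]` | 3 |
| `[ab][a] / [b] / [a][b]` | 3 | `[ab] / [a][b] / [a][b]` | 2 |
| `[aba] / [b] / [a][b]` | 3 | | |
| `[aba] / [b] / [ab]` | 1 | | |

On the left, (G) and (L) both hold. On the right, one straddling merge refutes both.

**Theorem 1** (Vieira et al., 2025, Theorem 1). *For every merge list satisfying Assumption 1, $\mathcal{D} = B$.*

*Proof.* Both sets contain the empty string and, by Assumption 1, every single token. For $\delta_1 \cdots \delta_N$ with $N \ge 2$, apply Lemma 1 with $\boldsymbol{x}_n = \beta(\kappa(\delta_n))$. Since $\beta$ and $\kappa$ respect concatenation, Eq. (2) turns (G) into $\delta_1 \cdots \delta_N \in \mathcal{D}$ and (L) into $\delta_1 \cdots \delta_N \in B$. ∎

The gluing lemma from which Vieira et al. derive the theorem (their Lemma 2) now follows from it, as does prefix closure (their Lemma 3).

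**Corollary 1.** *Under Assumption 1, every prefix of a canonical string is canonical. Moreover, for token strings $\boldsymbol{a}, \boldsymbol{b}, \boldsymbol{c}$ with $\boldsymbol{b}$ nonempty, $\boldsymbol{abc} \in \mathcal{D}$ if and only if $\boldsymbol{ab} \in \mathcal{D}$ and $\boldsymbol{bc} \in \mathcal{D}$.*

*Proof.* Taking a prefix creates no bigrams, and the bigrams of $\boldsymbol{abc}$ are those of $\boldsymbol{ab}$ together with those of $\boldsymbol{bc}$. Apply Theorem 1. ∎

## 4 Connections to Earlier Proofs

**Prior work.** Berglund & van der Merwe (2023, Lemma 2 and Corollary 2) split canonical strings by deleting steps from a run, and glue them along a shared token by interleaving two runs. The bigram test is stated by van Antwerpen & Neubeck (2024) for their `bpe` library. Hayase et al. (2025, Proposition 3.4) justify it by asking whether some merge of the run crosses a token boundary. Nidhögg (2026, Theorem 2) proves it for every merge list from an explicitly stated projection lemma. A separate line of work describes $\mathcal{D}$ by constructing automata (Berglund et al., 2024; Cognetta & Okazaki, 2024).

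Facts (A) and (B), and the distinction between inside and straddling merges, come from these arguments and from Vieira et al. (2025). Runs that begin at a partly merged string appear in Lemma 2(i) of Berglund & van der Merwe. Our contribution is to take the equivalence of (G) and (L) as the induction hypothesis, which we have not seen done elsewhere.

**Simplicity.** Written out in full, the most economical version of the earlier argument that we know has four steps.

1. Show by induction that, while both ends of a substring remain unmerged, the merges inside it form an initial segment of the run on that substring alone.
2. Show that this segment is the entire run if both ends survive to termination. Applied to bigrams, this gives $\mathcal{D} \subseteq B$.
3. For the converse, choose the earliest straddling merge, and use step 1 to reproduce it in the run on a bigram, which is a contradiction.
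4. With straddling merges excluded, use step 2 again to identify the output with the given tokens.

Case 3 of our proof does the work of the inductive step in step 1. Because it carries the theorem itself through the induction, and not a correspondence between runs, the two immediate cases 1 and 2 finish the proof. There is no projected run to define, no earliest straddling merge to choose, and no converse to prove separately.

**Generality.** Nothing is assumed about the order of the merge list. It may be improper, as in Example 1, and several rules may produce the same token. Priorities enter only through (A), so the proof also covers rightmost tie-breaking, or ranking a pair by the string it produces.

Lemma 1 does not use Assumption 1, so $\mathcal{D}$ and $B$ always agree on strings of length at least two. One may also count single blocks as windows, adding the equations $\rho(\boldsymbol{x}_n) = \delta_n$ to (L). The three cases then hold verbatim for all $N \ge 1$. This gives the assumption-free form stated by Nidhögg (2026): a string is canonical exactly when all of its tokens and bigrams are.

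**Limitations.** Like the original theorem, our result concerns BPE without pre-tokenization. It reduces canonicality to bigrams and does not address how quickly a single bigram can be tested.

## Conclusion

The first merge of a string affects the global and local canonicality conditions in the same way. It preserves both if it falls inside a block, and it refutes both if it straddles two. When no merge is available, the conditions coincide. These three observations prove the bigram test for arbitrary merge lists.
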